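# Convergence of Gradient Descent Stochastic Algorithms: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Shapiro and Wardi on gradient descent with increasingly precise gradient estimates. The proof applies one elementary lemma twice. Applied to the objective function, the lemma shows that the function values converge. Applied to the objective function plus the squared distance to an accumulation point, it shows that this point is stationary. No neighborhoods of the stationary set, exit times, path-length estimates, or differential equations are needed. The same argument covers the projected algorithm.

**Key Words.** Gradient descent, generalized gradients, stationary points, level crossings, Lyapunov functions.

## 1. Introduction

In simulation-based optimization, an objective function $f$ on a set $\Theta\subset\mathbb R^d$ is often available only through random approximations $f_1,f_2,\dots$ of increasing precision. Shapiro and Wardi (Ref. 1) studied the algorithm

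$$\theta_{k+1}=\theta_k-a_kg_k,\qquad g_k\in\partial f_k(\theta_k),\tag{1}$$

where $a_k>0$ and $\partial f_k$ is the Clarke generalized gradient. Their main result (Ref. 1, Theorem 2.1) concerns a continuously differentiable $f$ with finitely many stationary values. It asserts that all accumulation points of $\{\theta_k\}$ are stationary and share one value of $f$. The gradient of $f$ need not be Lipschitz, the stepsizes need not vanish, and the gradient errors may decay arbitrarily slowly. In particular, $f(\theta_k)$ may increase infinitely often. Our purpose is to give a simpler proof of this theorem under the same hypotheses.

Let us review the existing arguments. The proof in Ref. 1 orders the stationary values, encloses the stationary set in three neighborhoods, and distinguishes three cases. Two are settled by induction. In the third, the iterates are followed from a small ball until they first leave a larger one, and the length of this path is converted into a decrease of $f$. Exit arguments of this type underlie the convergence conditions of Nurminskii (Refs. 2 and 3), and they remain in use for inexact gradient methods (Ref. 4, Lemma 3.1).

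Related theorems, with vanishing stepsizes and more general errors, require only that the set of stationary values have empty interior. Fort et al. (Ref. 5, Proposition 4.6) work with descent estimates outside neighborhoods of the stationary set. Benaïm, Hofbauer, and Sorin (Ref. 6) and Davis et al. (Ref. 7, Theorem 3.2) pass to a differential inclusion. Bolte, Pauwels, and Ríos-Zertuche (Ref. 8) use measures on position–velocity pairs.

The shortest route that we can assemble from these works has two stages, as in Ref. 7. A level-crossing argument first shows that $f(\theta_k)$ converges. A separate argument then follows the iterates, or a limiting trajectory, away from a supposed nonstationary accumulation point. The observation of this paper is that the second argument can be dropped: it is enough to apply the first one again, to

$$V(\theta)=f(\theta)+\|\theta-\theta^*\|^2,\tag{2}$$

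where $\theta^*$ is the accumulation point in question.

The ingredients are known. That the limiting values of a Lyapunov function are attained at accumulation points where it fails to decrease belongs to the method of Zavriev and Perevozchikov (Ref. 9; see also Ref. 10). Lemma 2.1 below is an elementary version of this fact, and we prove it in full. Level crossings are used in Ref. 7, position–velocity pairs and smooth test functions in Ref. 8, and the mean-value identity in Ref. 1. Adding a squared distance to single out a point is a standard device for multiplier rules and viscosity solutions (Refs. 11 and 12). What we have not found elsewhere is the use of (2) to deduce stationarity from the statement about values.

Section 2 states and proves the theorem. Section 3 treats the projected algorithm, and Section 4 contains concluding comments.

## 2. Convergence Results

We argue along a single realization. Thus, if the hypotheses hold with probability one, so does the conclusion, however the stepsizes depend on the sample. The following assumptions are those of Ref. 1, with the same numbering.

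**Assumption 2.1.** The set $\Theta$ is compact and convex, and its interior contains every $\theta_k$. On $\Theta$, each $f_k$ is Lipschitz and $f$ is continuously differentiable.

**Assumption 2.2.** $\displaystyle \sup_{\theta\in\Theta}\ \sup_{g\in\partial f_k(\theta)}\|g-\nabla f(\theta)\|\to0$ as $k\to\infty$.

**Assumption 2.3.** $a_k\|g_k\|\to0$ as $k\to\infty$.

**Assumption 2.4.** $\sum_k a_k=\infty$.

**Assumption 2.5.** The stationary set $S=\{\theta\in\Theta:\nabla f(\theta)=0\}$ is the union of closed sets $S_1,\dots,S_q$, on which $f$ takes constant values $\alpha_1,\dots,\alpha_q$, respectively.

As in Ref. 1, sets with equal values are merged, so that the $\alpha_i$ are distinct. We write $A$ for the set of accumulation points of $\{\theta_k\}$.

**Theorem 2.1** (Shapiro and Wardi). Under Assumptions 2.1–2.5, $A\subset S_l$ for some $l\in\{1,\dots,q\}$.

The proof rests on the following lemma, which does not involve $f$.

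**Lemma 2.1.** Let $\{\theta_k\}$ lie in a compact convex set $\Theta$ and satisfy $\theta_{k+1}=\theta_k-a_kv_k$, where $a_k>0$, $\sum_k a_k=\infty$, $\{v_k\}$ is bounded, and $a_kv_k\to0$. Let $V$ be continuously differentiable on $\Theta$. Then, for every $c$ in

$$I(V)=\Big[\liminf_{k\to\infty}V(\theta_k),\ \limsup_{k\to\infty}V(\theta_k)\Big],$$

the sequence $\{(\theta_k,v_k)\}$ has an accumulation point $(z,v)$ such that

$$V(z)=c,\qquad v^T\nabla V(z)\le0.\tag{3}$$

**Proof.** The mean-value theorem gives a point $\hat\theta_k$ between $\theta_k$ and $\theta_{k+1}$ with

$$V(\theta_{k+1})-V(\theta_k)=-a_kr_k,\qquad r_k=v_k^T\nabla V(\hat\theta_k).$$

If $(\theta_k,v_k)\to(z,v)$ along a subsequence, then $\theta_{k+1}$ and $\hat\theta_k$ also tend to $z$ along it, and so $r_k\to v^T\nabla V(z)$.

Suppose that $I(V)=\{c\}$. We have $\liminf r_k\le0$, since otherwise $\sum_k a_k=\infty$ would give $V(\theta_k)\to-\infty$. Take a subsequence that realizes this lower limit and along which $(\theta_k,v_k)$ converges. Its limit satisfies (3).

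Otherwise, let $c$ be an interior point of $I(V)$. Then $V(\theta_k)\le c<V(\theta_{k+1})$ for infinitely many $k$, and $r_k<0$ for these $k$. Any accumulation point of $(\theta_k,v_k)$ along these indices satisfies (3). The endpoints of $I(V)$ follow by continuity, since the accumulation points $(z,v)$ with $v^T\nabla V(z)\le0$ form a compact set. □

**Proof of Theorem 2.1.** By Assumption 2.2,

$$g_k-\nabla f(\theta_k)\to0.\tag{4}$$

Hence $\{g_k\}$ is bounded, Lemma 2.1 applies with $v_k=g_k$, and in (3) we have $z\in A$ and $v=\nabla f(z)$.

First take $V=f$. The inequality in (3) reads $\|\nabla f(z)\|^2\le0$, so the interval $I(f)$ lies in the finite set $f(S)$. It is therefore a single point $\alpha_l$, and $f=\alpha_l$ on $A$.

Now let $\theta^*\in A$, and take $V(\theta)=f(\theta)+\|\theta-\theta^*\|^2$ and $c=V(\theta^*)\in I(V)$. Since $f$ is constant on $A$, the equality in (3) forces $z=\theta^*$. Since $\nabla V(\theta^*)=\nabla f(\theta^*)$, the inequality in (3) then reads $\|\nabla f(\theta^*)\|^2\le0$. Thus $\theta^*\in S$ and $f(\theta^*)=\alpha_l$; that is, $\theta^*\in S_l$. □

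**Remark 2.1.** The inclusion $I(f)\subset f(S)$ does not use Assumption 2.5, and the proof that $\theta^*\in S$ uses only the convergence of $f(\theta_k)$. Hence, under Assumptions 2.1–2.4, $A\subset S$ whenever $f(\theta_k)$ converges, and $f(\theta_k)$ converges whenever $f(S)$ has empty interior. This is the weaker hypothesis used in Refs. 5–7.

**Remark 2.2.** By compactness, $A\subset S$ gives $\operatorname{dist}(\theta_k,S)\to0$. If $S$ is finite, the vanishing steps eventually cannot carry the iterates from near one of its points to near another. The whole sequence then converges, as noted in Ref. 1.

## 3. Convergence of the Projected Algorithm

A footnote in Ref. 1 suggests passing to constrained algorithms in order to remove the requirement that the iterates stay in the interior of $\Theta$. Convergence results for such algorithms are known (see, e.g., Refs. 7 and 10). We show here that the above proof carries over.

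Let $P$ be the Euclidean projection onto $\Theta$, and consider

$$\theta_{k+1}=P(\theta_k-a_kg_k),\qquad\theta_1\in\Theta.\tag{5}$$

The stationary set is now

$$S_\Theta=\{z\in\Theta:\nabla f(z)^T(\theta-z)\ge0\ \text{ for all }\theta\in\Theta\}.$$

**Theorem 3.1.** Let $f$ be continuously differentiable on the compact convex set $\Theta$, and let $\{\theta_k\}$ be given by (5). Suppose that (4) and Assumptions 2.3 and 2.4 hold, and that $f(S_\Theta)$ has empty interior. Then $f(\theta_k)$ converges and $A\subset S_\Theta$.

**Proof.** Put $v_k=(\theta_k-\theta_{k+1})/a_k$. The variational inequality for the projection is

$$(g_k-v_k)^T(\theta-\theta_{k+1})\ge0,\qquad\theta\in\Theta.$$

Taking $\theta=\theta_k$ gives $\|v_k\|^2\le v_k^Tg_k$. Hence $\|v_k\|\le\|g_k\|$, and Lemma 2.1 applies. By (4), every accumulation point $(z,v)$ of $\{(\theta_k,v_k)\}$ satisfies

$$\|v\|^2\le v^T\nabla f(z),\qquad(\nabla f(z)-v)^T(\theta-z)\ge0\ \text{ for all }\theta\in\Theta.$$

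Consequently, $v^T\nabla f(z)\le0$ implies $v=0$, and then $z\in S_\Theta$.

With $V=f$, the lemma now gives $I(f)\subset f(S_\Theta)$. So $f(\theta_k)$ converges and $f$ is constant on $A$. For $\theta^*\in A$, apply the lemma with $V$ as in (2) and $c=V(\theta^*)$. As before, $z=\theta^*$ and $v^T\nabla f(\theta^*)\le0$, whence $\theta^*\in S_\Theta$. □

## 4. Conclusions

The convergence theorem of Shapiro and Wardi follows from the mean-value theorem and compactness, through one lemma that is used twice. Once $f$ is known to be constant on the accumulation set, adding a squared distance leaves any chosen accumulation point alone on its level within that set, without changing the gradient there. This replaces the analysis of excursions of the iterates. The argument uses the continuous differentiability of $f$, and it is not offered as a substitute for the nonsmooth theory of Refs. 6–8 or for the separate convex result in Ref. 1.
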